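# On the Completeness of Clique Projection Procedures for the Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrêa, Delle Donne, Koch, and Marenco gave two procedures, a basic and a strengthened one, that produce cuts for the stable set polytope by projecting a sequence of cliques and lifting a clique inequality back. We ask whether they generate every nontrivial facet when the sequence is unrestricted. They do if the stability number is at most two, and four projections give every rank facet of a graph containing a triangle. However, some graphs of stability number three have a facet that neither procedure generates. The two procedures are also incomparable. In particular, the strengthened one misses a facet with coefficients 1 and 2 that the basic one generates. Finally, the strengthened procedure generates any facet with right-hand side $d$ once $O(\log d)$ universal vertices are added, and this order is optimal.

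## 1. Introduction

Consider a simple graph $G=(V,E)$ on $n$ vertices. A set of vertices is *stable* if it spans no edge, and the *stability number* $\alpha(G)$ is the largest size of such a set. The convex hull of the characteristic vectors of the stable sets is denoted by $STAB(G)$. Cutting-plane methods for the maximum stable set problem rely on valid inequalities for this polytope, and preferably on its facets. A facet is *nontrivial* if it is not a nonnegativity constraint. It is a *rank facet* if it has the form $\sum_{v\in A}x_v\le\alpha(G[A])$.

Cuts can be sought within a fixed family, such as the clique or odd hole inequalities, or produced by a procedure whose output has no prescribed form. One line of work of the second kind starts from the clique projection of Lovász and Plummer [7]. Mannino and Sassano [8] specialized this operation to edges. Rossi and Smriglio [11] used edge projections to separate rank inequalities, and Rebennack et al. [10] studied when the resulting inequalities define facets. Xavier and Campêlo [12] constructed facets by lifting along cliques. Corrêa, Delle Donne, Koch, and Marenco [3] combined these ideas into a *basic* and a *strengthened* procedure, with the aim of unifying the separation of known cuts.

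The facet results in [3, 10, 12] give conditions under which an output defines a facet. We study the converse question, which does not seem to have been considered: *is every nontrivial facet an output?* For knapsack polytopes, the sequential lifting of Padberg [9] is known to miss some lifted cover facets (Balas and Zemel [1]). The procedures of [3] have much more freedom. Their cliques may overlap, their lifting factors may have either sign, and every subset of $V$ may eventually become a clique.

We obtain the following answers.

1. Both procedures generate all nontrivial facets when $\alpha(G)\le2$ (Theorem 1). Both generate all rank facets when $G$ contains a triangle (Theorem 2).
2. Some graphs with $\alpha(G)=3$ have a facet that neither procedure generates, however many cliques are projected (Theorem 3).
3. The strengthened procedure becomes complete when enough universal vertices are added, and the basic one does not (Theorem 4 and Corollary 1).
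4. Some facets with coefficients 1 and 2 are generated by the basic procedure and not by the strengthened one (Theorem 5).

Thus stability number three is exactly where completeness first fails. For the strengthened procedure on graphs with a triangle, it also fails as soon as a coefficient 2 is allowed. The negative results hold for every rule for choosing the cliques, so they cover the separation heuristic of [3]. The positive results use cliques that this heuristic need not select.

Theorem 3 uses a facet with very large coefficients. Large coefficients are a known phenomenon [6], and recursive constructions with exponentially large denominators appear in fractional coloring [2, 4, 13]. Our layered graph is in the same spirit. The new ingredient is a bound on what the procedures can produce in it.

Section 2 recalls the procedures and gives criteria for recognizing their outputs. Section 3 contains the two completeness results, and Section 4 the facet missed by both procedures. Section 5 compares the procedures, and Section 6 lists some remaining questions. A probabilistic construction is left to the appendix.

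## 2. The Clique Projection and Lifting Operations

We write $N(v)$ for the neighborhood of $v$, $N[T]$ for a set $T$ together with its neighbors, and $\omega(G)$ for the clique number. A vertex is *universal* if it is adjacent to all the others. For $W\subseteq V$, let $x_W=\sum_{v\in W}x_v$.

An inequality $c^\top x\le d$ is identified with its slack $s(x)=d-c^\top x$. The value of $s$ at the characteristic vector of a set $S$ is written $s(S)$. A stable set $S$ is *tight* if $s(S)=0$. Since $STAB(G)$ is full-dimensional, the inequality of a facet is unique up to a positive multiple.

**Definition 1 (Clique projection [7]).** Let $W$ be a clique of $G$ with $|W|\ge2$. The graph $G\mid W$ is obtained from $G$ by joining every two nonadjacent vertices $u,v$ such that $W\subseteq N(u)\cup N(v)$.

**Lemma 1.**

1. *A stable set of $G$ that meets $W$ is stable in $G\mid W$.*
2. *A vertex adjacent to all of $W$ is universal in $G\mid W$.*
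3. *If all vertices of $W$ are universal in $G$, then $G\mid W$ is complete.*

*Proof.* For (1), a vertex of $S\cap W$ has no neighbor in the stable set $S$, so no pair in $S$ is joined. Part (2) follows from the definition. For (3), apply (2) to the vertices outside $W$. ∎

A *projection sequence of depth* $r\ge0$ consists of distinct sets $W_1,\dots,W_{r+1}$ such that each $W_t$ is a clique of $G_{t-1}$. Here $G_0=G$ and $G_t=G_{t-1}\mid W_t$ for $1\le t\le r$.

Let $\mathcal F_t$ be the family of stable sets of $G$ that meet all of $W_1,\dots,W_t$. By Lemma 1, every member of $\mathcal F_t$ is stable in $G_t$. It therefore has exactly one vertex in each of $W_1,\dots,W_t$, and at most one in $W_{t+1}$.

**Definition 2 (The two procedures [3, Section 4]).** Set $s_r=1-x_{W_{r+1}}$. For $t=r,\dots,1$, set
$$
\lambda_t=-\min\{s_t(S)\mid S\in\mathcal D_t\},\qquad s_{t-1}=s_t+\lambda_t(1-x_{W_t}),
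$$
with $\lambda_t=0$ if $\mathcal D_t=\emptyset$. In the *basic* procedure, $\mathcal D_t$ consists of the stable sets of $G_{t-1}$ that miss $W_t$. In the *strengthened* procedure, $\mathcal D_t=\mathcal F_{t-1}\setminus\mathcal F_t$. The output is the inequality $s_0\ge0$. A procedure *generates* a facet if some projection sequence yields an output that defines it.

The output has integer coefficients and satisfies
$$
s_0=(1-x_{W_{r+1}})+\sum_{t=1}^r\lambda_t(1-x_{W_t}),\qquad s_0=s_t\ \text{ on }\mathcal F_t. \tag{1}
$$
By backward induction and Lemma 1, $s_t$ is nonnegative on the stable sets of $G_t$ in the basic procedure, and on $\mathcal F_t$ in the strengthened one. In particular, the output is valid for $STAB(G)$.

Call step $t\le r$ *active* if $\mathcal F_{t-1}\ne\mathcal F_t$. Step 1 is active because the empty set misses $W_1$. In the strengthened procedure, inactive steps have $\lambda_t=0$.

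**Lemma 2.** *In the strengthened procedure, every active step $t$ has a witness, that is, a set in $\mathcal F_{t-1}\setminus\mathcal F_t$ that is tight for the output. Witnesses of different steps are distinct, and all except that of step 1 meet $W_1$.*

*Proof.* A set $S$ attaining the minimum in Definition 2 has $s_{t-1}(S)=0$, so $s_0(S)=0$ by (1). The families $\mathcal F_{t-1}\setminus\mathcal F_t$ are pairwise disjoint, and they lie in $\mathcal F_1$ for $t\ge2$. ∎

The next two lemmas show how to verify that a given inequality is an output.

**Lemma 3.** *Let $s\ge0$ be valid for $STAB(G)$. Suppose that, for some projection sequence and numbers $\mu_1,\dots,\mu_r$,*
$$
s=(1-x_{W_{r+1}})+\sum_{t=1}^r\mu_t(1-x_{W_t}). \tag{2}
$$
*Put $\sigma_t=s-\sum_{i\le t}\mu_i(1-x_{W_i})$.*

1. *If $\mathcal F_{t-1}\setminus\mathcal F_t$ contains a tight set for each $1\le t\le r$, then the strengthened procedure outputs $s$.*
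2. *Suppose that, for each $1\le t\le r$, the function $\sigma_{t-1}$ is nonnegative on the stable sets of $G_{t-1}$ and vanishes on one that misses $W_t$. Then the basic procedure outputs $s$.*

*Proof.* In both cases the minimum of $\sigma_{t-1}$ over $\mathcal D_t$ is zero. In the first case, this is because $\sigma_{t-1}=s$ on $\mathcal F_{t-1}$. On $\mathcal D_t$ we have $\sigma_t=\sigma_{t-1}-\mu_t$. Hence $s_t=\sigma_t$ implies $\lambda_t=\mu_t$ and $s_{t-1}=\sigma_{t-1}$. The induction starts from $s_r=\sigma_r$. ∎

A tight set in $\mathcal F_{t-1}\setminus\mathcal F_t$ also meets the vanishing requirement of part (2). The nonnegativity requirement can be checked as follows.

**Lemma 4.** *In the setting of Lemma 3, let $Q=W_1$ and $I=\{2,\dots,r-1\}$. Suppose that*

- *(a) $\mu_t\ge0$ for $t\in I$, and $\mu_1+\sum_{t\in I}\mu_t\le0$;*
- *(b) if $t\in I$ and $\mu_t>0$, then every vertex of $Q\setminus W_t$ is universal in $G_t$;*
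- *(c) $\sum_{t\in I,\ q\notin W_t}\mu_t\le s(\{q\})$ for every $q\in Q$.*

*Then $\sigma_t$ is nonnegative on the stable sets of $G_t$ for $0\le t<r$.*

*Proof.* The case $t=0$ is the validity of $s$. Let $t\ge1$ and let $S$ be stable in $G_t$. If $S$ misses $Q$, then (a) gives
$$
\sigma_t(S)\ge s(S)-\sum_{i\le t}\mu_i\ge0 .
$$
If $S$ contains some $q\in Q$, then
$$
\sigma_t(S)\ge s(S)-\sum_{2\le i\le t,\ q\notin W_i}\mu_i .
$$
If the last sum is zero, we are done. Otherwise $q$ is universal in $G_t$ by (b), so $S=\{q\}$ and (c) applies. ∎

## 3. Two Families of Facets Generated by Both Procedures

### 3.1. Stability Number Two

We use a description due to Cook and Shepherd (see [6]). If $\alpha(G)\le2$, then every nontrivial facet of $STAB(G)$ has the form
$$
2x_Q+x_A\le2, \tag{3}
$$
where $Q$ is a possibly empty clique and $A$ is the set of vertices outside $Q$ that are adjacent to all of $Q$.

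**Theorem 1.** *If $\alpha(G)\le2$, then both procedures generate every nontrivial facet with depth at most one.*

*Proof.* If $A$ is a union of two possibly empty cliques, then (3) is a sum of two clique inequalities. Since it defines a facet, it is a multiple of one of them, and depth zero suffices.

Otherwise $|A|\ge3$, so $A$ contains an edge $K$, and $A\setminus K$ is not a clique. Put $W_1=Q\cup K$ and $W_2=Q\cup(A\setminus K)$. Since $\alpha(G)\le2$, any two nonadjacent vertices outside $W_1$ are joined in $G\mid W_1$. Hence $W_2$ is a clique of $G_1$. Both procedures compute $\lambda_1=\alpha(G[A\setminus K])-1=1$. The output is $x_{W_1}+x_{W_2}\le2$, which is (3). ∎

### 3.2. Rank Facets

**Theorem 2.** *If $G$ contains a triangle, then both procedures generate every rank facet with depth at most four.*

*Proof.* Let $x_A\le d$ be a rank facet. If $d=1$, it is a clique inequality, so assume $d\ge2$. Let $Q=\{q_1,q_2,q_3\}$ be a triangle, and take
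$$
W_1=Q,\qquad W_{i+1}=Q\setminus\{q_i\}\quad(i=1,2,3),\qquad W_5=A.
$$
The projection of $W_{i+1}$ makes $q_i$ universal. Thus $W_4$ consists of universal vertices of $G_3$, the graph $G_4$ is complete, and $A$ is a clique of $G_4$. The five sets are distinct because $A$ is not a clique of $G$.

The identity
$$
(1-x_{W_2})+(1-x_{W_3})+(1-x_{W_4})-2(1-x_Q)=1
$$
shows that (2) holds for $s=d-x_A$, with $\mu_1=-2(d-1)$ and $\mu_2=\mu_3=\mu_4=d-1$.

The facet is contained neither in the hyperplane $x_Q=1$ nor in any hyperplane $x_{q_i}=0$. So some tight set misses $Q$, and each $q_i$ lies in a tight set. These four sets belong to $\mathcal F_{t-1}\setminus\mathcal F_t$ for $t=1,2,3,4$, respectively. The hypotheses of Lemma 4 hold because $s(\{q_i\})\ge d-1$. Both parts of Lemma 3 now apply. ∎

The triangle need not meet $A$. Hence every rank facet of an arbitrary graph is generated after a disjoint triangle is added.

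## 4. A Facet Generated by Neither Procedure

We first construct a facet whose integer form has an exponentially large right-hand side. We then show that the procedures cannot make enough useful steps to reach that number.

### 4.1. The Graph

Let $R$ be a triangle-free graph with $\nu$ vertices and stability number $\rho$, where $\nu>24\rho$. By a theorem of Kim [5], for all large $\nu$ such a graph exists with $\rho=O(\sqrt{\nu\log\nu})$.

Put $L=3\nu$ and $V=\{1,\dots,L\}\times\mathbb Z_5$. The vertices with first coordinate $i$ form *layer* $i$. For $j\in\mathbb Z_5$, define the *blocks*
$$
B_{1,j}=\{(1,j),(1,j+1)\},\qquad B_{i,j}=\{(i,j),(i,j+1),(i-1,2j)\}\quad(2\le i\le L).
$$
Each vertex lies in at most three blocks, and two blocks share at most one vertex.

Let $\Gamma_0$ be the graph joining two vertices when they lie in a common block. Partition $V$ into 15 *classes* of size $\nu$, according to $j$ and the residue of $i$ modulo 3. Obtain $\Gamma$ from $\Gamma_0$ by placing a copy of $R$ on each class. We call the added edges *extra pairs*. Finally, let $G$ be the complement of $\Gamma$.

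**Lemma 5.** *The maximal stable sets of $G$ are the blocks and the extra pairs, and any two of them share at most one vertex. Moreover, $\alpha(G)=3$ and $\omega(G)\le15\rho$.*

*Proof.* Each layer induces a 5-cycle in $\Gamma_0$, and all other edges of $\Gamma_0$ join consecutive layers. A triangle of $\Gamma_0$ therefore has one vertex in some layer and two in a neighboring layer. The neighbors of $(i,j)$ in layer $i-1$ are $(i-1,2j)$ and $(i-1,2j-2)$, which are nonadjacent. Its two neighbors in layer $i+1$ form a block with it. So the triangles of $\Gamma_0$ are exactly the blocks of size three.

Two vertices of one class are at least three layers apart. In $\Gamma_0$ they are nonadjacent and have no common neighbor. Hence no triangle of $\Gamma$ uses exactly one or exactly two extra pairs. None uses three, since $R$ is triangle-free. This proves the claims about stable sets.

A clique of $G$ meets each class in a stable set of the corresponding copy of $R$. It thus has at most $15\rho$ vertices. ∎

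Define $w_1=1/2$ and $w_i=(1-w_{i-1})/2$. Then $1/4\le w_i\le3/8$ for $i\ge2$. The recurrence $2^iw_i=2^{i-1}-2^{i-1}w_{i-1}$ shows that $2^iw_i$ is an odd integer.

**Lemma 6.** *The inequality*
$$
\sum_{(i,j)\in V}w_i\,x_{(i,j)}\le1 \tag{4}
$$
*defines a facet of $STAB(G)$, and its tight sets are exactly the blocks.*

*Proof.* Every block has weight 1, and every extra pair has weight at most $1/2+3/8$. As all weights are positive, Lemma 5 gives validity and identifies the tight sets. The incidence matrix of the $5L$ blocks is block triangular, with incidence matrices of 5-cycles on the diagonal. It is therefore nonsingular. ∎

### 4.2. The Right-Hand Side of an Output

For any graph $G$, let $G^{+m}$ be obtained by adding a set $Q$ of $m\ge0$ universal vertices. If $c^\top x\le d$ is a nontrivial facet of $STAB(G)$, then its *extension* $c^\top x+d\,x_Q\le d$ is a facet of $STAB(G^{+m})$. Indeed, the extension is valid, and its tight sets are the original ones together with the singletons of $Q$.

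**Theorem 3.** *For the graph $G$ of Section 4.1, neither procedure generates the facet (4). More precisely, in $G^{+m}$:*

1. *the basic procedure does not generate the extension of (4) for any $m\ge0$;*
2. *the strengthened procedure does not generate it if $3^{1+45\rho+m}<2^L$.*

*Proof.* From $\nu\ge24\rho+1$ and $\log_23<1.6$ we get $3^{1+45\rho}<2^L$. The first assertion is thus the case $m=0$ of the other two.

Suppose that an output $s_0$ in $G_0=G^{+m}$ defines the extension. Its coefficients are integers and $w_L$ has denominator $2^L$, so its right-hand side satisfies
$$
s_0(\emptyset)\ge2^L. \tag{5}
$$
The clique $W_1$ has at most $15\rho$ vertices in $V$, so it meets at most $45\rho$ blocks.

*The strengthened procedure.* By Lemma 2, there are at most $1+45\rho+m$ active steps. Put $\Lambda_t=1+\sum_{i>t}|\lambda_i|$. Stable sets have at most three vertices, so $|1-x_W|\le2$ on them for every set $W$. Therefore $|\lambda_t|\le2\Lambda_t$, and $\Lambda_{t-1}\le3\Lambda_t$. At an inactive step, $\Lambda_{t-1}=\Lambda_t$. It follows that
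$$
s_0(\emptyset)\le\Lambda_0\le3^{1+45\rho+m},
$$
which contradicts (5) under the hypothesis of part (2).

*The basic procedure.* Put $d_t=s_t(\emptyset)$, so that $d_r=1$ and $d_{t-1}=d_t+\lambda_t$. The function $s_t$ is nonnegative on the empty set and on singletons. Hence $d_t\ge0$, and every coefficient of the inequality $s_t\ge0$ is at most $d_t$. This gives $\lambda_t\le2d_t$. Consequently $d_0\le3^p$, where $p$ is the number of steps with $\lambda_t>0$. It remains to show that $p\le1+45\rho$.

Let $\lambda_t>0$, and let $S\in\mathcal D_t$ attain the minimum in Definition 2. Then $s_t(S)<0$, so $S$ is stable in $G_{t-1}$ but not in $G_t$. In particular, $S$ contains two vertices $u,v$. By Lemma 5, there is a unique maximal stable set $M_t$ of $G_0$ containing $u$ and $v$, and it contains $S$.

For each $i<t$, the pair $uv$ is not an edge of $G_i$. So some $z\in W_i$ is adjacent to neither $u$ nor $v$. The set $\{u,v,z\}$ is stable in $G_0$, which gives $z\in M_t$. Thus $M_t\in\mathcal F_{t-1}$. On the other hand, $M_t\notin\mathcal F_t$, because its subset $S$ is not stable in $G_t$. The sets $M_t$ are therefore distinct, and they meet $W_1$ when $t\ge2$.

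If $M_t$ were an extra pair, we would have $M_t=S$. Then (1) would give $s_0(M_t)=s_{t-1}(S)=0$, contrary to Lemma 6. So each $M_t$ is a block. Hence $p\le1+45\rho$, which contradicts (5). ∎

There are only finitely many outputs, and every description of $STAB(G)$ must contain (4). So for this graph, some nonnegative point outside $STAB(G)$ satisfies every cut of both procedures.

## 5. On the Relative Strength of the Two Procedures

The comparison in [3, Section 4.3] concerns the right-hand sides obtained from one fixed sequence. We now compare the facets obtained from all sequences, and show that neither family contains the other in general.

### 5.1. Adding Universal Vertices

**Theorem 4.** *Let $G$ be any graph, and let $c^\top x\le d$ be a nontrivial facet of $STAB(G)$ with integer coefficients. Let $k\ge2$ satisfy $c_v<2^k$ for all $v$. Then the strengthened procedure generates the extension of this facet in $G^{+2k}$, with depth $2k+1$.*

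*Proof.* Write $Q=\{a_1,b_1,\dots,a_k,b_k\}$. The coefficients of a nontrivial facet are nonnegative, so binary expansion gives sets $U_i\subseteq V$ with $c^\top x=\sum_{i=1}^k2^{i-1}x_{U_i}$. Define
$$
Y_i=U_i\cup\bigl(Q\setminus\{b_i,a_{i+1},\dots,a_k\}\bigr),\qquad X_i=Q\setminus\{a_i,b_i\},\qquad Z=\{b_1,\dots,b_k\}.
$$
The projection of $Q$ makes the graph complete, so $Q,Y_k,X_k,\dots,Y_1,X_1,Z$ is a projection sequence. We claim that
$$
d-c^\top x-d\,x_Q=(1-x_Z)+(d-1)(1-x_Q)+\sum_{i=1}^k2^{i-1}\bigl[(1-x_{Y_i})-(1-x_{X_i})\bigr].
$$
Both sides are affine, so it suffices to compare them at the empty set and at singletons. They equal $d$ at the empty set, $d-c_v$ at $\{v\}$ for $v\in V$, and zero at $\{b_i\}$. At $\{a_i\}$, the right side is $1+\sum_{j<i}2^{j-1}-2^{i-1}=0$, as is the left.

Some tight set contained in $V$ misses $Q$. The tight set $\{b_i\}$ meets every clique before $Y_i$ and misses $Y_i$. The tight set $\{a_i\}$ does the same for $X_i$. Lemma 3(1) completes the proof. ∎

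Setting $x_Q=0$ recovers the original facet. Since $c_v\le d$, it is enough to add $O(\log d)$ vertices. Theorem 3 shows that this order cannot be improved.

**Corollary 1.** *Take the graph of Section 4.1 with $\rho=o(\nu)$, and write (4) in integer form with right-hand side $d=2^L$. The least $m$ for which the strengthened procedure generates the extension in $G^{+m}$ satisfies*
$$
(1-o(1))\log_3d\le m\le2\log_2d .
$$
*The basic procedure generates none of these extensions.*

### 5.2. A Facet with Coefficients 1 and 2

The obstruction in Theorem 3 is the size of the coefficients. The strengthened procedure has a second limitation, which applies to small coefficients as well.

**Lemma 7.** *Let $c^\top x\le d$ be an output of the strengthened procedure, and let $\omega=\omega(G)$. Suppose that any two vertices lie together in at most $\kappa$ tight sets. Then there is a set $T$ of at most $\omega+\kappa\omega^2$ vertices such that*
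$$
\{v\notin N[T]\mid c_v\ge2\}
$$
*is a clique of $G$.*

*Proof.* We may assume $r\ge1$. Fix a witness for each active step. We first bound the number of witnesses.

Let $z\in W_1$ lie in some witness, and let $t$ be the first index with $z\notin W_t$. The set $W_t\setminus N[z]$ is a clique of $G$. Otherwise, two nonadjacent vertices in it would form with $z$ a member of $\mathcal F_{t-1}$ having two vertices in $W_t$.

A witness containing $z$ belongs either to step $t$ or to a later step. In the latter case it also contains a vertex of $W_t\setminus N[z]$. So $z$ lies in at most $1+\kappa\omega$ witnesses. By Lemma 2, there are at most $1+\omega+\kappa\omega^2$ active steps.

Let $\ell$ be the last active step. From its witness, choose one vertex of $W_t$ for each active $t<\ell$, and let $T$ be the set of chosen vertices. Then $|T|\le\omega+\kappa\omega^2$. Inactive steps remove no set from $\mathcal F_{t-1}$, so induction on $t$ gives $T\in\mathcal F_{\ell-1}$.

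Let $v\notin N[T]$. Then $T\cup\{v\}$ also belongs to $\mathcal F_{\ell-1}$, so it has exactly one vertex in each $W_t$ with $t<\ell$. Hence $v$ lies in none of these cliques. Since $\lambda_t=0$ for $t>\ell$, equation (1) shows that $c_v\ge2$ is possible only if $v\in W_\ell$. Two nonadjacent vertices of this kind would form with $T$ a member of $\mathcal F_{\ell-1}$ having two vertices in $W_\ell$, which is impossible. ∎

The graph we need is supplied by the next lemma, whose proof is in the appendix.

**Lemma 8.** *For all large $\nu$, there are an integer $d\ge3$ and a graph $G$ on $V=U\cup H$, with $U$ and $H$ disjoint and of size $\nu$, having the following properties.*

- *(I) The inequality $x_U+2x_H\le d$ defines a facet, and any two vertices lie together in at most two tight sets.*
- *(II) We have $\omega(G)\le104$, and the maximum degree is $o(\nu)$.*
- *(III) There are pairwise disjoint tight sets $S_1,\dots,S_4$ and a clique $Q=\{q_1,\dots,q_4\}$ with $q_i\in S_i$, such that $H\cap(S_1\cup\dots\cup S_4)=\{q_3\}$.*
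- *(IV) Every $v\in H\setminus\{q_3\}$ is adjacent to all vertices of some triangle $K_v\subseteq U$ that meets $S_2$, $S_3$, and $S_4$.*

**Theorem 5.** *For large $\nu$, the facet $x_U+2x_H\le d$ of Lemma 8 is generated by the basic procedure and not by the strengthened one.*

*Proof.* Suppose that the strengthened procedure generates it. The output has integer coefficients, so every vertex of $H$ has coefficient at least 2. By (I) and (II), Lemma 7 gives a set $T$ of bounded size such that $H\setminus N[T]$ is a clique. But (II) gives $|N[T]|=o(\nu)$, so this clique has more than 104 vertices, a contradiction.

For the basic procedure, take the cliques in the following table, in order, and finish with $W_{r+1}=V$.

| $W_t$ | $\mu_t$ | Set missing $W_t$ on which $\sigma_{t-1}$ vanishes |
|---|---|---|
| $Q$ | $-(2d-2)$ | a tight set missing $Q$ |
| $\{q_2,q_3,q_4\}$ | $d-1$ | $S_1$ |
| each distinct triangle $K_v$, in turn | $0$ | $\{q_1\}$ |
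| $\{q_1,q_4\}\cup H$ | $1$ | $S_2$ |
| $\{q_1,q_4\}$ | $d-2$ | $S_3$ |
| $\{q_1,q_2,q_3\}$ | $d-1$ | $S_4$ |

These sets form a projection sequence. By Lemma 1, the second row makes $q_1$ universal, and the third makes every vertex of $H\setminus\{q_3\}$ universal. The set in the fourth row is then a clique, and its projection makes $q_2$ universal. The fifth row makes $q_3$ universal, and the sixth makes the graph complete.

Next we check (2) for $s=d-x_U-2x_H$. The factors add up to $d-1$. The sum of the factors of the listed cliques containing a given vertex is 0 for a vertex of $U$ and 1 for a vertex of $H$. So (2) holds.

The hypotheses of Lemma 4 also hold. Condition (a) holds with equality, and (b) was checked above. The sums in (c) for $q_1,q_2,q_3,q_4$ are $d-1$, $d-1$, $d-2$, and $0$, and each is at most $s(\{q_i\})$.

It remains to verify the last column. A tight set missing $Q$ exists because the facet is not a clique inequality. By (III) and (IV), each $S_i$ meets all cliques above its row and misses the clique in its row. It is thus a tight member of $\mathcal F_{t-1}\setminus\mathcal F_t$. In the third row, $\sigma_{t-1}=\sigma_2$ and $\sigma_2(\{q_1\})=s(\{q_1\})-(d-1)=0$. Also $q_1\notin K_v$, since $K_v\subseteq S_2\cup S_3\cup S_4$. Lemma 3(2) now applies. ∎

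## 6. Conclusions

The clique projection procedures are complete for stability number two, and for rank facets in the presence of a triangle. They are incomplete from stability number three onward, and each generates facets that the other cannot. Logarithmically many universal vertices restore completeness for the strengthened procedure only.

We have not determined whether every rank facet of a triangle-free graph is generated, or whether the basic procedure misses a facet with coefficients 1 and 2. Our counterexamples are large, and they give no substantial lower bound on the gap between $STAB(G)$ and the relaxation defined by all outputs. Small counterexamples and bounds on that gap would both be of interest.

## References

[1] E. Balas and E. Zemel. Facets of the knapsack polytope from minimal covers. *SIAM Journal on Applied Mathematics*, 34:119–148, 1978.

[2] M. Bonamy, K. Hylasová, T. Kaiser, and J.-S. Sereni. Lower bound on the maximum denominator of fractional chromatic numbers. *Electronic Journal of Combinatorics*, 33(2):P2.38, 2026.

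[3] R. C. Corrêa, D. Delle Donne, I. Koch, and J. Marenco. General cut-generating procedures for the stable set polytope. arXiv:1512.08757.

[4] D. C. Fisher. Fractional colorings with large denominators. *Journal of Graph Theory*, 20:403–409, 1995.

[5] J. H. Kim. The Ramsey number $R(3,t)$ has order of magnitude $t^2/\log t$. *Random Structures and Algorithms*, 7:173–207, 1995.

[6] T. M. Liebling, G. Oriolo, B. Spille, and G. Stauffer. On non-rank facets of the stable set polytope of claw-free graphs and circulant graphs. *Mathematical Methods of Operations Research*, 59:25–35, 2004.

[7] L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, 1986.

[8] C. Mannino and A. Sassano. Edge projection and the maximum cardinality stable set problem. In *DIMACS Series in Discrete Mathematics and Theoretical Computer Science*, volume 26, 1996.

[9] M. W. Padberg. On the facial structure of set packing polyhedra. *Mathematical Programming*, 5:199–215, 1973.

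[10] S. Rebennack, M. Oswald, D. O. Theis, H. Seitz, G. Reinelt, and P. M. Pardalos. A branch and cut solver for the maximum stable set problem. *Journal of Combinatorial Optimization*, 21:434–457, 2011.

[11] F. Rossi and S. Smriglio. A branch-and-cut algorithm for the maximum cardinality stable set problem. *Operations Research Letters*, 28:63–74, 2001.

[12] A. S. Xavier and M. B. Campêlo. A new facet generating procedure for the stable set polytope. *Electronic Notes in Discrete Mathematics*, 37:183–188, 2011.

[13] X. Xu and X. Zhu. Bounds on the maximum reduced denominator of the fractional chromatic numbers of $n$-vertex graphs. arXiv:2610.41771, 2026.

## Appendix A. Proof of Lemma 8

We plant the intended tight sets in a sparse random graph. Put $d=\lceil\nu^{1/7}\rceil$ and $p=\nu^{-1/50}$, and write $U=\{u_1,\dots,u_\nu\}$. Vertices of $U$ have weight 1, and vertices of $H$ have weight 2.

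### A.1. The Planted Sets

We construct two kinds of *blocks*. For $1\le i<\nu$, the block $B_i$ consists of $d+1$ vertices of $U$, including $u_i$ and $u_{i+1}$. For $h\in H$, the block $B_h$ consists of $h$ and $d-2$ vertices of $U$. Two distinct vertices are *collinear* if they lie in a common block. We require that:

- (P1) two blocks share at most one vertex, and each vertex lies in at most $5d$ blocks;
- (P2) any three pairwise collinear vertices lie in a common block.

Start with the sets $\{u_i,u_{i+1}\}$ and $\{h\}$, which satisfy both conditions, and enlarge them one vertex at a time. There are always fewer than $2\nu(d+1)$ incidences between vertices and blocks, so at most $\nu/2$ vertices lie in $5d$ blocks. Each vertex is collinear with at most $5d^2$ others. Hence only $O(d^5)=o(\nu)$ vertices are within distance two of a given block in the collinearity graph.

We may therefore add to the block a vertex of $U$ that lies in fewer than $5d$ blocks and is at distance at least three from it. This preserves (P1) and (P2).

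These conditions imply that a vertex outside a block is collinear with at most one vertex of that block.

Now define $G$. The pairs $u_iu_{i+1}$ are edges, and all other collinear pairs are non-edges. Each non-collinear pair is an edge with probability $p$, independently of the others.

The stable subsets of blocks that have weight at least $d$ are exactly the sets
$$
B_i\setminus\{u_i\},\qquad B_i\setminus\{u_{i+1}\},\qquad B_h .
$$
Call them *lines*. Each line has weight $d$, and by (P1) two vertices lie together in at most two lines. We show that (I)–(IV) hold with probability tending to one.

### A.2. Proof of (I)

Let $X$ be a set of weight at least $d$ that is contained in no block, and put $k=|X|\ge d/2$. Choose a block $B$ maximizing $|X\cap B|$, and put $j=|X\setminus B|\ge1$. We claim that $X$ contains at least $jd/15$ non-collinear pairs.

If $|X\cap B|\ge k/3$, then each vertex of $X\setminus B$ is non-collinear with at least $d/6-1$ vertices of $X\cap B$, and the claim follows.

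Otherwise, every block meets $X$ in fewer than $k/3$ vertices. We use the degree count from the proof of Mantel's theorem. Let $e$ be the number of edges of the collinearity graph on $X$. The common neighbors of the ends of an edge lie in one block, so the two degrees add up to at most $4k/3$. Hence
$$
\frac{4e^2}{k}\le\sum_{v\in X}\deg(v)^2\le\frac{4ek}{3},
$$
and $e\le k^2/3$. At least $k(k/6-1/2)\ge j(d/12-1/2)$ pairs are non-collinear, which proves the claim for large $d$.

Since $B$ has weight at most $d+1$ and $X$ has weight at least $d$, we have $|B\setminus X|\le2j+1$. The set $X$ is determined by $B$ and by a symmetric difference of size at most $3j+1$. For each $j$, there are thus at most $(2\nu+1)^{5j}$ such sets. The probability that one of them is stable is at most
$$
\sum_{j\ge1}\bigl((2\nu+1)^5e^{-pd/15}\bigr)^j=o(1).
$$
So, with probability tending to one, $x_U+2x_H\le d$ is valid and its tight sets are exactly the lines.

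To see that it defines a facet, suppose that $a^\top x=b$ on all lines. The two lines in $B_i$ give $a_{u_i}=a_{u_{i+1}}$, so $a$ has a constant value $a_0$ on $U$, and $b=da_0$. The line $B_h$ then gives $a_h=2a_0$. Hence the equation is a multiple of $x_U+2x_H=d$.

### A.3. Proof of (II)

A clique of 105 vertices contains at most 104 edges of the form $u_iu_{i+1}$. It therefore needs at least $\binom{105}{2}-104=5356$ random edges. The expected number of such cliques is at most $(2\nu)^{105}p^{5356}=o(1)$.

By the Chernoff bound and a union bound, all degrees are at most $2+4p\nu=o(\nu)$ with probability tending to one.

### A.4. Proof of (III) and (IV)

Only $O(d^4)=o(\nu)$ blocks come within distance one of a given block. Before sampling the edges, we can therefore choose four disjoint blocks with no collinear pair between any two of them. Choose three of the form $B_i$ and one of the form $B_h$, and put $q_3=h$. Let $S_3=B_{q_3}$, and let $S_1,S_2,S_4$ be lines in the other three blocks.

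Fix $v\in H\setminus\{q_3\}$. It lies in none of the four blocks, so it is collinear with at most one vertex of each. We can thus form $d-3$ disjoint triples in $U$, each having one vertex in each of $S_2,S_3,S_4$ and no vertex collinear with $v$. Each triple forms a clique with $v$ with probability $p^6$, and these events are independent. The probability that none occurs is at most $\exp(-(d-3)p^6)$.

The same bound applies to $q_3$ and the lines $S_1,S_2,S_4$. A clique obtained in this case is the required $Q$. Since $dp^6\ge\nu^{4/175}$, a union bound over the $\nu$ vertices of $H$ gives (III) and (IV) with probability tending to one. ∎
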